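\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Exact Excitation Conditions for Gradient Flows and\\ Distributed Solvers with Scalarized Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under scalarized compression, each node of a network transmits only the inner product of its state with a common vector $\Cb(t)\in\R^m$. Persistent excitation of $\Cb$ is known to characterize uniform exponential consensus. We determine when consensus is reached at all. This turns out to be equivalent to an old question in adaptive control: for which $\Cb$ do all solutions of $\dot x=-\Cb\Cb^\top x$ tend to zero? We answer it in every dimension, for every locally square integrable $\Cb$, by a recursive test. Each step removes the most excited direction and carries the others along by parallel transport. After $m-1$ steps a nonnegative scalar function remains, and convergence holds if and only if its integral diverges. The test has a closed form for $m=2$, which decides the asymptotic stability of the harmonic oscillator under any locally integrable nonnegative damping. It also has one for unit vectors in $\R^3$ that switch at integer times. For $m\ge3$, we show that convergence cannot be decided from the eigenvalues of the Gramians, even when these are known on all intervals up to a factor $1+\varepsilon$. We then obtain necessary and sufficient conditions for compressed consensus and linear equation solvers. They are the same for all balanced, uniformly connected graphs with bounded weights and, in discrete time under an explicit stepsize bound, for independent random graphs with a common connected undirected mean.
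\end{abstract}

\begin{IEEEkeywords}
Network linear equation; Consensus; Scalar communication; Persistent excitation; Asymptotic stability
\end{IEEEkeywords}

\section{Introduction}

A network of agents, each holding one linear equation, can compute the common solution by combining local projections with averaging among neighbors \cite{SAH}. The messages in such a solver normally have the dimension $m$ of the unknown. Wang, Ren, Yuan and Shi \cite{WRYS} showed that one real number per node is enough. Each node sends the inner product of its state with a common compression vector $\Cb(t)$, and its neighbors correct their states along $\Cb(t)$. Related schemes have since been developed for distributed optimization \cite{Ren,RK}. The basic design question is which compression vectors work.

The answer in \cite{WRYS} is persistent excitation (PE). It is necessary and sufficient for uniform exponential consensus, and sufficient for solving the equation. The analysis rests on the gradient flow
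\begin{equation}\label{eq:grad}
\dot x=-\Cb(t)\Cb^\top(t)x ,
\end{equation}
which is also the basic error equation of adaptive estimation. Its uniform exponential stability, for bounded $\Cb$, was characterized in \cite{MN,And}. However, PE is not needed for the solutions of \eqref{eq:grad} to converge. The problem of characterizing convergence itself goes back to \cite{MN} and, to our knowledge, has remained open.

In the literature, sufficient conditions weaker than PE are given in \cite{MN,AS,Praly,BO}. A typical one asks for disjoint intervals whose Gramians $G_k=\int\Cb\Cb^\top dt$ satisfy
\begin{equation}\label{eq:old}
\sum_k\frac{\lmin(G_k)}{1+(\tr G_k)^2}=\infty .
\end{equation}
Necessary conditions are also found in \cite{BO}, but they do not match the sufficient ones. In discrete time, the problem is to recognize the effective sequences of the Kaczmarz algorithm \cite{KM}. An exact operator condition for this is given in \cite{HS}, in terms of the inverse of an infinite triangular matrix. A planar special case of \eqref{eq:grad} is the oscillator with time-varying damping, for which necessary and sufficient conditions are known under lower bounds on the damping \cite{Smith,HKT}. Consensus with fading edge weights, studied for example in \cite{MG,CCP}, is a different problem because its couplings act equally on all coordinates.

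In this paper, we characterize the convergence of \eqref{eq:grad} for every $m$ and every locally square integrable $\Cb$. The key idea is a \emph{deflation}, which turns an excitation signal in dimension $m$ into one in dimension $m-1$. The number of deflation levels with infinite total excitation equals the dimension of the space of solutions that tend to zero (Theorem~\ref{thm:main}). The test is recursive in general. It becomes a closed formula for $m=2$, and for unit vectors in $\R^3$ that switch at integer times (Theorem~\ref{thm:closed}). For $m\ge3$, no condition like \eqref{eq:old} can be both necessary and sufficient: two compression vectors can have nearly equal Gramian eigenvalues on every interval while only one gives convergence (Theorem~\ref{thm:nogo}). Theorems~\ref{thm:cons}--\ref{thm:dt} give exact conditions for the algorithms of \cite{WRYS} under the graph assumptions stated below. They include independent random packet loss, which \cite{WRYS} lists as a topic for future study.

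Two ingredients are borrowed. Lemma~\ref{lem:shadow} is a variational form of the output injection argument of \cite{And}. Parallel transport of a slow subspace is the mechanism of the adiabatic theorem \cite{Kato}, although we assume no slow variation. Our planar formula also resembles the determinant condition in the Szeg\H{o} theorem for canonical systems \cite{BD}, which we do not use.

\emph{\bf Notation.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, and $\eb_j$ for the coordinate vectors. The relation $f\asymp g$ means that $f/g$ is bounded above and below by positive constants, or that both vanish. We put $\Cc=\Cb\Cb^\top$ and $\Pi=\Ib_n-\mathbf 1_n\mathbf 1_n^\top/n=SS^\top$, where $S\in\R^{n\times(n-1)}$ has orthonormal columns.

\section{Problem Definition}

Each of $n\ge2$ nodes holds an equation $\Hb_i^\top\mathbf v=b_i$ with $\Hb_i\in\R^m$.

\begin{assumption}\label{as:sol}
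The $n$ equations have exactly one common solution $\mathbf v^\ast$.
\end{assumption}

For $t\ge t_0$, the flow proposed in \cite{WRYS} is
\begin{equation}\label{eq:flow}
\begin{aligned}
\dot\xb_i&=\textstyle\sum_j a_{ij}(t)\Cb(t)(y_j-y_i)-s\Hb_i(\Hb_i^\top\xb_i-b_i),\\
y_i&=\Cb^\top(t)\xb_i .
\end{aligned}
\end{equation}
It is the \emph{compressed consensus flow} if $s=0$ and the \emph{solver} if $s>0$. Let $\Lb(t)$ be the Laplacian of the weights $a_{ij}(t)$.

\begin{assumption}\label{as:graph}
The matrix $\Lb(t)$ is measurable, $\mathbf 1_n^\top\Lb(t)=0$, $\Lb(t)+\Lb^\top(t)\succeq2\kappa_1\Pi$ and $\|\Lb(t)\|\le\kappa_2$, for some $\kappa_1,\kappa_2>0$.
\end{assumption}

This covers the fixed connected undirected graph of \cite{WRYS}, and arbitrary switching among finitely many such graphs.

\medskip
\noindent{\bf Problem.} Find all $\Cb$ for which \eqref{eq:flow} reaches consensus ($s=0$), or solves the equations ($s>0$), from every initial state.
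\medskip

We treat both cases, and \eqref{eq:grad}, as instances of
\begin{equation}\label{eq:gen}
\dot x=-B(t)K(t)B^\top(t)x,\qquad x\in\R^d .
\end{equation}

\begin{assumption}\label{as:gain}
The matrix $B$ is locally square integrable. The gain $K$ is measurable, with $K+K^\top\succeq2\kappa_1\Ib$ and $\|K\|\le\kappa_2$ for some $\kappa_1,\kappa_2>0$.
\end{assumption}

A \emph{signal} is a locally integrable function with positive semidefinite matrix values. The signal of \eqref{eq:gen} is $A=BB^\top$, and its Gramian on an interval $J$ is $G(J)=\int_JA\,dt$. The transition matrix of \eqref{eq:gen} is denoted by $\Phi$.

\section{Main Results}

\subsection{The Deflation Test}

\begin{definition}\label{def:D}
Let $A$ be a $d\times d$ signal, $d\ge2$, on a bounded interval or half-line $J$. Its \emph{deflation} $DA$ is the $(d-1)\times(d-1)$ signal on $J$ constructed as follows.
\begin{enumerate}
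\item Put $N=\max\{1,\lfloor\tr G(J)\rfloor\}\le\infty$. Cut $J$ into $N$ consecutive windows $I_k$ so that $G_k=G(I_k)$ has trace one for $k<N$.
\item Let $v_k$ be a unit eigenvector for the largest eigenvalue of $G_k$, with signs such that $v_k^\top v_{k+1}\ge0$. If $N<\infty$, put $v_{N+1}=v_N$.
\item Let the columns of $Q_1$ be an orthonormal basis of $v_1^\perp$, and put $Q_{k+1}=R_kQ_k$, where
\[
R_k=\Ib-\frac{(v_k+v_{k+1})(v_k+v_{k+1})^\top}{1+v_k^\top v_{k+1}} .
\]
\item For $t\in I_k$, put
\[
DA(t)=Q_k^\top\big(A(t)+(\tr A(t))\,v_{k+1}v_{k+1}^\top\big)Q_k .
\]
\end{enumerate}
\end{definition}

The matrix $R_k$ is a reflection with $R_kv_k=-v_{k+1}$. On $v_k^\perp$ it acts as parallel transport along the great circle from $v_k$ to $v_{k+1}$. Thus $Q_k$ is a transported orthonormal basis of $v_k^\perp$. The first term of $DA$ is the excitation left in $v_k^\perp$, and the second is the excitation created by the motion of $v_k$. All our results hold for every choice of $v_k$ and $Q_1$.

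\begin{definition}
The \emph{depth} $\ell(A)$ of a $d\times d$ signal on $[t_0,\infty)$ is the number of $j\in\{0,\dots,d-1\}$ with $\int_{t_0}^\infty\tr D^jA\,dt=\infty$.
\end{definition}

Since $\tr DA\le2\tr A$, these indices are $0,\dots,\ell(A)-1$. Note that $D^{d-1}A$ is a nonnegative scalar function.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:gain} hold. There are $c_1,\dots,c_4>0$, depending only on $d,\kappa_1,\kappa_2$, such that the following hold.

(i) The solutions of \eqref{eq:gen} that tend to zero form a space of dimension $\ell(A)$. In particular, all solutions tend to zero if and only if
\begin{equation}\label{eq:test}
\int_{t_0}^\infty D^{d-1}A\,dt=\infty .
\end{equation}

(ii) For all $t\ge t_0$,
\[
\|\Phi(t,t_0)\|\le c_1\exp\Big(-c_2\int_{t_0}^tD^{d-1}A\Big).
\]

(iii) For a bounded interval $J=[t',t]$, let $\delta_J=\int_JD^{d-1}(A|_J)$, with the deflations performed on $J$. Then
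\[
c_3\min\{1,\delta_J\}\le1-\|\Phi(t,t')\|^2\le c_4\min\{1,\delta_J\}.
\]
\end{theorem}

\begin{remark}
The test does not involve $K$. Part (iii) shows that it measures the guaranteed contraction on every interval, up to constants. Part (ii) has no matching lower bound. For instance, using $\Cb=\eb_1$ and then $\Cb=\eb_2$ in \eqref{eq:grad}, each for an integer time $T$, gives $\|\Phi\|=e^{-T}$ and $\int D\Cc=1$. The constants in our proof deteriorate quickly with $d$.
\end{remark}

\subsection{Closed Forms}

\begin{theorem}\label{thm:closed}
(i) Let $A$ be a $d\times d$ signal, $d\ge2$. Cut $[t_0,\infty)$ into consecutive bounded intervals whose Gramians $G_k$ have bounded traces. If
\begin{equation}\label{eq:sum}
\textstyle\sum_k\lmin(G_k+G_{k+1})=\infty,
\end{equation}
then $\ell(A)=d$. The converse holds if the second smallest eigenvalues of the $G_k$ are bounded away from zero.

(ii) Let $\Cb(t)\in\R^2$ be locally square integrable, and put $\tau(t)=\int_{t_0}^t|\Cb|^2$. For any $r>0$, we have $\ell(\Cc)=2$ if and only if
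\begin{equation}\label{eq:plane}
\iint_{|\tau(t)-\tau(t')|\le r}\det[\Cb(t),\Cb(t')]^2\,dt\,dt'=\infty .
\end{equation}

(iii) Let $\Cb(t)=v_k$ on $[k-1,k)$, where $v_1,v_2,\ldots\in\R^3$ are the vertices of a geodesic polygon on the unit sphere, with side lengths $\vartheta_k\in(0,\pi/2]$. Let $\psi_k$ be the sum of its signed turning angles at $v_2,\dots,v_k$, and put $\sigma_k=\sum_{j\le k}\sin^2\vartheta_j$. Then $\ell(\Cc)=3$ if and only if
\begin{equation}\label{eq:space}
\sum_{j<k:\ \sigma_k-\sigma_j\le2}\sin^2\vartheta_j\,\sin^2\vartheta_k\,\sin^2(\psi_k-\psi_j)=\infty .
\end{equation}
\end{theorem}

\begin{remark}
The first half of (i) is known in substance \cite{Praly,BO}. In the plane, windows of trace one always meet the hypothesis of the converse. Hence \eqref{eq:old} is also necessary when $m=2$, provided the intervals may be chosen freely. In (iii), the bound $\vartheta_k\le\pi/2$ can always be arranged by changing signs.
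\end{remark}

\subsection{Eigenvalues Do Not Suffice}

For $m\ge3$ and $t\ge1$, let $\Cb_\varepsilon=\phi_\varepsilon/|\phi_\varepsilon|$, where
\begin{multline*}
\phi_\varepsilon(t)=\big(\cos\ln t,\ \sin\ln t,\ \varepsilon\cos\ln t+t^{-1/2}\sin t,\\ \sin2t,\ \dots,\ \sin(m-2)t\big)^\top .
\end{multline*}
Only the first three entries are present when $m=3$.

\begin{theorem}\label{thm:nogo}
Let $m\ge3$ and $0<\varepsilon<1$. All solutions of \eqref{eq:grad} tend to zero for $\Cb=\Cb_\varepsilon$, but not for $\Cb=\Cb_0$. Yet on every bounded interval, each eigenvalue of the Gramian of $\Cb_\varepsilon$ is within a factor $(1+\varepsilon)^2/(1-\varepsilon)^2$ of the corresponding eigenvalue for $\Cb_0$.
\end{theorem}

\begin{remark}
This rules out every criterion that depends only on Gramian eigenvalues and is unchanged when they are perturbed by bounded factors. It also separates scalar from matrix adaptation gains. Let $M=\Ib+\varepsilon\eb_3\eb_1^\top$, so that $\phi_\varepsilon=M\phi_0$. The substitution $x=M^\top x'$ shows that all solutions of $\dot x=-\Gamma\phi_0\phi_0^\top x$ tend to zero for $\Gamma=M^\top M$. This gain can be arbitrarily close to $\Ib$, yet $\Gamma=\gamma\Ib$ fails for every $\gamma>0$. By \eqref{eq:plane}, a constant positive definite gain never affects convergence in the plane.
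\end{remark}

\section{Consensus and Linear Equation Solvers}

\subsection{Continuous-Time Flows}

\begin{theorem}\label{thm:cons}
Let $s=0$ and let $\Cb$ be locally square integrable. Suppose that Assumption~\ref{as:graph} holds, or that $\Lb$ is the constant Laplacian of a digraph with a spanning tree. Then \eqref{eq:flow} reaches consensus from every initial state if and only if $\ell(\Cc)=m$. Under Assumption~\ref{as:graph}, the limit is the initial average. In that case the disagreement $(S^\top\otimes\Ib_m)\xb$ obeys Theorem~\ref{thm:main}(ii) and (iii) with $A=\Cc$ and constants depending only on $m,\kappa_1,\kappa_2$.
\end{theorem}

Thus a compression vector that works for two nodes works for all these networks. For the solver, define
\[
\mathsf H=\mathrm{blkdiag}(\Hb_i\Hb_i^\top),\qquad\mathcal A(t)=\Pi\otimes\Cc(t)+\mathsf H .
\]

\begin{theorem}\label{thm:solver}
Let Assumptions~\ref{as:sol} and \ref{as:graph} hold, with $s>0$ and $|\Cb(t)|=1$.

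(i) Every $\xb_i(t)$ tends to $\mathbf v^\ast$ from every initial state if and only if $\ell(\mathcal A)=mn$. This condition depends neither on the graphs nor on $s$.

(ii) If $m=2$ and all $\Hb_i\ne0$, this condition is equivalent to \eqref{eq:plane}.

(iii) If $m\ge3$, $\Cb=\Cb_\varepsilon$ with $0<\varepsilon<1$, and $\Hb_1=\Hb_2=\eb_3$, then the condition fails, although the consensus flow converges.
\end{theorem}

\begin{remark}
By (ii), the solver in the plane works exactly when its consensus subroutine does. By (iii), this is false in higher dimension.
\end{remark}

\subsection{Discrete-Time Dynamics with Packet Loss}

Let $\Cb[k]$ be deterministic unit vectors, let $y_i[k]=\Cb^\top[k]\xb_i[k]$, and consider
\begin{multline}\label{eq:dt}
\xb_i[k+1]=\xb_i[k]+h\textstyle\sum_ja_{ij}[k]\Cb[k](y_j[k]-y_i[k])\\-s\Hb_i(\Hb_i^\top\xb_i[k]-b_i).
\end{multline}
A lost packet corresponds to $a_{ij}[k]=0$. Individual graphs may be directed and disconnected.

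\begin{assumption}\label{as:loss}
The Laplacians $\Lb[k]$ are bounded, independent and identically distributed. Their mean $\Lb$ is the Laplacian of a connected undirected graph.
\end{assumption}

Choose $\varsigma\ge0$ with $\Ex[(\Lb[k]-\Lb)^\top(\Lb[k]-\Lb)]\preceq\varsigma\Lb$. This is possible because $(\Lb[k]-\Lb)\mathbf 1_n=0$. For a fixed graph we may take $\varsigma=0$. Put $\Cb(t)=\Cb[k]$ on $[k,k+1)$.

\begin{theorem}\label{thm:dt}
Let Assumption~\ref{as:loss} hold, and let $h>0$ and $s\ge0$ satisfy
\[
h(\|\Lb\|+\varsigma)+s\|\mathsf H\|<2 .
\]
If $s=0$, the disagreement in \eqref{eq:dt} tends to zero in mean square, from every initial time and state, if and only if $\ell(\Cc)=m$. If $s>0$ and Assumption~\ref{as:sol} holds, every $\xb_i[k]$ tends to $\mathbf v^\ast$ in the same sense if and only if $\ell(\mathcal A)=mn$. In both cases the convergence is then also almost sure.
\end{theorem}

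\begin{remark}
For two nodes with unit weights, $h=1/2$ and $s=0$, the difference of the states follows the Kaczmarz iteration $x[k+1]=(\Ib-\Cc[k])x[k]$. So \eqref{eq:test} decides whether this iteration converges to zero from every starting index, and \eqref{eq:space} does so explicitly in $\R^3$.
\end{remark}

\section{Examples}

We first take $\Cb(t)=(\cos t^\gamma,\sin t^\gamma)^\top$ with $0<\gamma\le1$. For $r=1$ and large $t$, the integrand in \eqref{eq:plane} is of order $t^{2\gamma-2}(t-t')^2$. Hence consensus is reached if and only if $\gamma\ge1/2$, and the same holds for the solver with nonzero rows. In contrast, PE holds only for $\gamma=1$.

Next, consider $\ddot q+g(t)\dot q+q=0$ with any locally integrable $g\ge0$. The vector $x=(q\cos t-\dot q\sin t,\ q\sin t+\dot q\cos t)^\top$ satisfies \eqref{eq:grad} with $\Cb=\sqrt g\,(-\sin t,\cos t)^\top$. By \eqref{eq:plane}, the oscillator is asymptotically stable if and only if
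\[
\iint_{|\int_{t'}^tg|\le1}g(t)g(t')\sin^2(t-t')\,dt\,dt'=\infty .
\]
No lower bound on $g$ is needed, so this covers overdamping and intermittent damping together.

Finally, take the polygon in Theorem~\ref{thm:closed}(iii) with sides $k^{-a}$ and turning angles $k^{-b}$, where $0<a<1/2$ and $b>2a$. For large $k$, the sum over $j$ in \eqref{eq:space} has $\asymp k^{2a}$ terms, and $\psi_k-\psi_j\asymp(k-j)k^{-b}$ is small throughout. That sum is therefore $\asymp k^{2a-2b}$, and convergence holds if and only if $b\le a+1/2$. For $b=3/4$, the choice $a=1/3$ works, while the faster moving vector with $a=1/5$ does not.

\section{Conclusions}

We have given a necessary and sufficient condition for the convergence of the gradient flow in every dimension. It also decides which compression vectors make the scalarized consensus flow and solver converge, under the stated graph and stepsize assumptions. In the plane the condition involves only Gramian eigenvalues. From dimension three on, their approximate values no longer suffice. It remains open whether Theorem~\ref{thm:main}(iii) holds, for some variant of the test, with constants polynomial in the dimension. Another open question is whether convergence for almost every matrix gain has a simpler description.

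\appendix

\subsection{Three useful lemmas}

We compare signals through the curves that they allow. A \emph{path} of $A=BB^\top$ on $J$ is a locally absolutely continuous $\xi$ with $\dot\xi=Bu$ for some measurable $u$. Its \emph{energy} is
\[
E_J(\xi)=\int_J\big(|B^\top\xi|^2+|u|^2\big)dt ,
\]
with $u$ of least norm. Since $|u|^2=\dot\xi^\top A^\dagger\dot\xi$, where $\dagger$ denotes the pseudoinverse, the energy depends only on $A$. If $c^{-1}A\preceq\tilde A\preceq cA$, the two signals have the same paths, and the energies agree within a factor $c$. Moreover,
\begin{equation}\label{eq:norm}
\big|\tfrac{d}{dt}|\xi|^2\big|\le|B^\top\xi|^2+|u|^2 .
\end{equation}

For bounded $J$, let $\mu_J(A)$ be the infimum of $E_J(\xi)$ over paths that start at a unit vector. On $[t_0,\infty)$, the paths of finite energy form a vector space, and $\lim|\xi(t)|$ exists by \eqref{eq:norm}. Let $\Res(A)$ be this space modulo the paths that tend to zero, normed by $\lim|\xi(t)|$. A path on a later half-line is extended backward as a constant.

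\begin{lemma}\label{lem:shadow}
Let Assumption~\ref{as:gain} hold.

(a) For $J=[t',t]$, we have $\mu_J(A)\le1$ and $\mu_J(A)\asymp1-\|\Phi(t,t')\|^2$, with constants depending only on $\kappa_1,\kappa_2$.

(b) The solutions of \eqref{eq:gen} that tend to zero form a space of dimension $d-\dim\Res(A)$.
\end{lemma}

\begin{proof}
A solution $x$ is a path with $u=-KB^\top x$, and
\begin{equation}\label{eq:loss}
2\kappa_1|B^\top x|^2\le-\tfrac{d}{dt}|x|^2\le2\kappa_2|B^\top x|^2 .
\end{equation}
Hence $E_J(x)\le\frac{1+\kappa_2^2}{2\kappa_1}(|x(t')|^2-|x(t)|^2)$. This gives the upper bound on $\mu_J$, and the choice $K=\Ib$ gives $\mu_J\le1$.

Conversely, let $\xi$ be a path and let $x$ be the solution with $x(t')=\xi(t')$. Put $e=x-\xi$ and $f=KB^\top\xi+u$. Then $\dot e=-BKB^\top e-Bf$, so
\[
\tfrac{d}{dt}|e|^2\le-\kappa_1|B^\top e|^2+|f|^2/\kappa_1 .
\]
Integration gives
\begin{equation}\label{eq:shadow}
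|e(t)|^2+\kappa_1\int_J|B^\top e|^2\le\frac{1+\kappa_2^2}{\kappa_1}E_J(\xi).
\end{equation}
Thus $\int_J|B^\top x|^2$ is at most a constant times $E_J(\xi)$. By \eqref{eq:loss}, so is $|x(t')|^2-|x(t)|^2$. This proves (a).

For (b), every solution has finite energy and defines an element of $\Res(A)$. Letting $t\to\infty$ and then $t'\to\infty$ in \eqref{eq:shadow} shows that these elements are dense. They form a finite-dimensional subspace, so they fill $\Res(A)$. The kernel of the map from solutions to $\Res(A)$ consists of the solutions that tend to zero.
\end{proof}

Now cut $J$ into $N\le\infty$ consecutive intervals $I_k$ with left endpoints $t_k$ and Gramians $G_k$. A \emph{chain} is a sequence $(\xi_k)$ with $\xi_{k+1}-\xi_k=G_k^{1/2}u_k$ for $k<N$. Its energy is $\sum_k\xi_k^\top G_k\xi_k+\sum_{k<N}|u_k|^2$, with $u_k$ of least norm. As for paths, $G_k^{1/2}$ may be replaced by any factor of $G_k$.

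\begin{lemma}\label{lem:sample}
Suppose that $\tr G_k\le\beta$ for all $k$. Every path gives a chain $\xi_k=\xi(t_k)$, and every chain arises from some path in this way. In each direction the energy grows by a factor of at most $2+2\beta^2$. If $N=\infty$ and the energy is finite, then $\sup_{I_k}|\xi-\xi_k|\to0$.
\end{lemma}

\begin{proof}
Let $U_k$ be the $L^2$ norm of $u$ on $I_k$. By the Cauchy--Schwarz inequality, $|\xi-\xi_k|\le\sqrt\beta\,U_k$ on $I_k$. Therefore $\|B^\top\xi\|_{L^2(I_k)}$ and $(\xi_k^\top G_k\xi_k)^{1/2}$ differ by at most $\beta U_k$. Also, $|p^\top(\xi_{k+1}-\xi_k)|\le|G_k^{1/2}p|\,U_k$ for all $p$, so we can take $|u_k|\le U_k$. Conversely, given a chain, use $u=B^\top(G_k^{1/2})^\dagger u_k$ on $I_k$, and $u=0$ on the last interval if there is one. This path interpolates the chain, and $U_k\le|u_k|$.
\end{proof}

In particular, $\mu_J(A)\asymp\lmin(G(J))$ when $\tr G(J)\le2$, with absolute constants.

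\begin{lemma}\label{lem:deflate}
Let $d\ge2$. The constants below depend only on $d$.

(a) If $A$ is deflated on a bounded interval $J$, then $\mu_J(DA)\asymp\mu_J(A)$.

(b) If $A$ is deflated on $[t_0,\infty)$ and $\int\tr A=\infty$, then $\dim\Res(DA)=\dim\Res(A)$.

(c) If $A$ is deflated on $[t_0,\infty)$ and $I_a,\dots,I_b$ are bounded windows with $a<b$, then
$\mu_{I_a\cup\dots\cup I_{b-1}}(DA)\le c\,\mu_{I_a\cup\dots\cup I_b}(A)$.
\end{lemma}

\begin{proof}
If the total trace is below one, there is a single window. Then (a) follows from $\lmin(Q_1^\top G_1Q_1)=\lmin(G_1)$, and (b) and (c) do not arise. Otherwise, the eigenvalue of $G_k$ belonging to $v_k$ lies in $[1/d,2)$. The Gramian of $DA$ on $I_k$ is
\[
G_k'=Q_k^\top(G_k+v_{k+1}v_{k+1}^\top)Q_k .
\]
It has trace at most two and the factor $Q_k^\top[G_k^{1/2},v_{k+1}]$. By Lemma~\ref{lem:sample} we may work with chains. Put $P_k=Q_kQ_k^\top=\Ib-v_kv_k^\top$ and $\omega_k=v_k^\top v_{k+1}\ge0$.

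\emph{From $A$ to $DA$.} Let $(\xi_k)$ be a chain of energy $E$. Put
\[
\zeta_k=Q_k^\top\xi_k,\qquad a_k=v_k^\top\xi_k,\qquad\Delta_k=\xi_{k+1}-\xi_k .
\]
Then $a_k^2\le d\,\xi_k^\top G_k\xi_k$, and $|\Delta_k|\le|u_k|$ for $k<N$. Let $\beta_k=|a_k|+|a_{k+1}|+|u_k|$. Since $v_k$ is an eigenvector of $G_k$,
\[
\zeta_k^\top G_k'\zeta_k\le\xi_k^\top G_k\xi_k+(v_{k+1}^\top P_k\xi_k)^2 .
\]
The last term is zero for $k=N$. For $k<N$ it is at most $\beta_k^2$, because
\[
v_{k+1}^\top P_k\xi_k=a_{k+1}-v_{k+1}^\top\Delta_k-\omega_ka_k .
\]
From $\zeta_{k+1}=Q_k^\top R_k\xi_{k+1}$ and $Q_k^\top v_k=0$, we get
\[
\zeta_{k+1}-\zeta_k=Q_k^\top\big(G_k^{1/2}u_k-\alpha_kv_{k+1}\big),
\]
where $\alpha_k=(a_k+v_k^\top\Delta_k+a_{k+1})/(1+\omega_k)$ satisfies $|\alpha_k|\le\beta_k$. Thus $(\zeta_k)$ is a chain of $DA$, with energy at most $E+2\sum\beta_k^2\le13dE$. Moreover,
\begin{equation}\label{eq:keep}
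|\zeta_k|^2=|\xi_k|^2-a_k^2,\qquad\textstyle\sum_ka_k^2\le dE .
\end{equation}

\emph{From $DA$ to $A$.} Let $(\zeta_k)$ be a chain of $DA$ of energy $E'$. Write
\[
\zeta_{k+1}-\zeta_k=Q_k^\top f_k,\qquad f_k=G_k^{1/2}u_k+\chi_kv_{k+1},
\]
with $|u_k|^2+\chi_k^2$ minimal. Put $p_k=Q_k\zeta_k$, and for $k<N$ put
\[
\epsilon_k=(v_{k+1}^\top p_k)^2+|u_k|^2+\chi_k^2 .
\]
Then $E'=\sum p_k^\top G_kp_k+\sum\epsilon_k$. Since $p_{k+1}=R_k(p_k+P_kf_k)$, we have
\[
p_{k+1}-p_k=G_k^{1/2}u_k+\eta_kv_k+\gamma_kv_{k+1},
\]
where
\begin{gather*}
\rho_k=v_{k+1}^\top(p_k+P_kf_k)/(1+\omega_k),\\
\eta_k=-v_k^\top f_k-\rho_k,\qquad\gamma_k=\chi_k-\rho_k .
\end{gather*}
Both $|\eta_k|$ and $|\gamma_k|$ are at most $|v_{k+1}^\top p_k|+2|u_k|+2|\chi_k|\le3\sqrt{\epsilon_k}$.

A move along $v_{k+1}$ need not be available in window $k$, so we postpone it by one window. That is, we put $\xi_k=p_k-\gamma_{k-1}v_k$ with $\gamma_0=0$. Then
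\[
\xi_{k+1}-\xi_k=G_k^{1/2}u_k+(\eta_k+\gamma_{k-1})v_k .
\]
This increment costs at most $3|u_k|^2+3d(\eta_k^2+\gamma_{k-1}^2)$. In addition, $\xi_k^\top G_k\xi_k\le p_k^\top G_kp_k+2\gamma_{k-1}^2$. So $(\xi_k)$ is a chain of $A$ with energy at most $75dE'$. It satisfies $Q_k^\top\xi_k=\zeta_k$ and $|\xi_1|=|\zeta_1|$.

\emph{Conclusion.} The second construction gives $\mu_J(A)\le c\mu_J(DA)$. For the reverse bound, take a chain of $A$ with $|\xi_1|=1$. If $E\le1/(2d)$, then $|\zeta_1|^2\ge1/2$ by \eqref{eq:keep}, and so $\mu_J(DA)\le cE$. Otherwise $\mu_J(DA)\le1\le2dE$. This proves (a). The same argument applied to $\xi_a,\dots,\xi_b$ proves (c), since the estimates for $\zeta_k$ involve only $\xi_k$ and $\xi_{k+1}$. Finally, $(\xi_k)\mapsto(\zeta_k)$ is linear and maps the chains of finite energy onto those of $DA$. By \eqref{eq:keep} it preserves the limit of the norm. This proves (b).
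\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

(i) Write $\ell=\ell(A)$, and suppose first that $\ell<d$. Lemma~\ref{lem:deflate}(b) gives $\dim\Res(A)=\dim\Res(D^\ell A)$. The signal $D^\ell A$ is integrable, so every constant vector is a path of finite energy. Together with Lemma~\ref{lem:shadow}(b), this gives $\dim\Res(D^\ell A)=d-\ell$. If $\ell=d$, then $\dim\Res(A)=\dim\Res(D^{d-1}A)=0$, because the solutions of the scalar equation $\dot x=-(D^{d-1}A)x$ tend to zero. In both cases Lemma~\ref{lem:shadow}(b) finishes the proof.

(iii) Lemmas~\ref{lem:shadow}(a) and \ref{lem:deflate}(a) give
\[
1-\|\Phi(t,t')\|^2\asymp\mu_J(A)\asymp\mu_J(D^{d-1}(A|_J))\asymp1-e^{-2\delta_J}.
\]

(ii) Here all deflations are performed on $[t_0,\infty)$. We claim that there are $\eta_d,M_d>0$, depending only on $d$, such that for bounded $J$,
\begin{equation}\label{eq:claim}
\mu_J(A)\le\eta_d\quad\Longrightarrow\quad\textstyle\int_JD^{d-1}A\le M_d .
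\end{equation}
For $d=1$ this follows from Lemma~\ref{lem:shadow}(a). Let $d\ge2$. Each window contributes at most $2^d$ to the integral, since $\tr DA\le2\tr A$. If $J$ contains at most one window, it meets at most three, and we are done. Otherwise let $I_a,\dots,I_b$ be the windows contained in $J$, and put $J'=I_a\cup\dots\cup I_{b-1}$.

By \eqref{eq:norm} and the bound $\mu\le1$, passing to a subinterval at most doubles $\mu$. Lemma~\ref{lem:deflate}(c) then gives $\mu_{J'}(DA)\le2c\eta_d$, which is at most $\eta_{d-1}$ for small $\eta_d$. The set $J\setminus J'$ meets at most three windows. By induction, \eqref{eq:claim} holds with $M_d=M_{d-1}+3\cdot2^d$.

Now let $x$ be a solution with $|x(t_0)|=1$, and let $\eta>0$. Cut $[t_0,t]$ into at most $1+\eta^{-1}\ln|x(t)|^{-2}$ intervals, on each of which $|x|^2$ is multiplied by at least $e^{-\eta}$. On each of them $1-\|\Phi\|^2\le\eta$. For small $\eta$, Lemma~\ref{lem:shadow}(a) and \eqref{eq:claim} give
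\[
\textstyle\int_{t_0}^tD^{d-1}A\le M_d\big(1+\eta^{-1}\ln|x(t)|^{-2}\big).
\]
This is the required bound. \qed

\medskip
From now on we use freely that $\ell(A)=d$ if and only if $\Res(A)=0$, that is, if and only if every path of finite energy tends to zero.

\subsection{Proof of Theorem~\ref{thm:closed}}

(i) Put $\epsilon_k=\lmin(G_k+G_{k+1})$ and let $\beta$ bound the traces. Every chain satisfies
\[
\epsilon_k|\xi_k|^2\le\xi_k^\top G_k\xi_k+2\xi_{k+1}^\top G_{k+1}\xi_{k+1}+2\beta^2|u_k|^2 .
\]
Under \eqref{eq:sum}, a chain of finite energy must therefore have $\lim|\xi_k|=0$.

Conversely, suppose that $\sum\epsilon_k<\infty$ and that the second smallest eigenvalues are at least $\alpha>0$. Let $w_k$ be a unit eigenvector for $\lmin(G_k)$. Choose signs so that the angle $\theta_k$ between $w_k$ and $w_{k+1}$ is at most $\pi/2$. A unit minimizer of $p^\top(G_k+G_{k+1})p$ is within distance $\sqrt{\epsilon_k/\alpha}$ of both lines $\R w_k$ and $\R w_{k+1}$. Hence $\sin\theta_k\le2\sqrt{\epsilon_k/\alpha}$, and $\sum\theta_k^2<\infty$.

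Start from an index beyond which $\theta_k\le\pi/4$, with $r_k=1$ at that index. Put $r_{k+1}=r_k/\cos\theta_k$ and $\xi_k=r_kw_k$. The $r_k$ are bounded and at least one. The increment $\xi_{k+1}-\xi_k$ is orthogonal to $w_k$ and has length $r_k\tan\theta_k$, so it costs at most $r_k^2\tan^2\theta_k/\alpha$. Also $\xi_k^\top G_k\xi_k\le r_k^2\epsilon_k$. This chain has finite energy and does not tend to zero.

(ii) If $\tau$ is bounded, the integral in \eqref{eq:plane} is finite and $\ell(\Cc)=0$. Otherwise use windows $I_k$ of a fixed trace $r'$. The larger eigenvalue of each $G_k$ is at least $r'/2$, so \eqref{eq:sum} is necessary and sufficient. By the Cauchy--Binet formula,
\[
\epsilon_k\asymp\det(G_k+G_{k+1})=\tfrac12\iint_{(I_k\cup I_{k+1})^2}\det[\Cb(t),\Cb(t')]^2 .
\]
For $r'=r$, these squares cover the region in \eqref{eq:plane}, apart from a set on which the integrand vanishes almost everywhere. For $r'=r/2$, they lie in that region and cover each point at most twice. The claim follows.

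(iii) The windows of $\Cc$ are the intervals $[k-1,k)$. On the $k$-th one, $D\Cc=w_kw_k^\top$ with $w_k=Q_k^\top v_{k+1}\in\R^2$. The vector $Q_kw_k$ has length $\sin\vartheta_k$ and is tangent at $v_k$ to the $k$-th side. Parallel transport keeps it tangent to that side and preserves orientation. So the angle from $w_k$ to $w_{k+1}$ is the turning angle at $v_{k+1}$, up to one global sign. Therefore $\det[w_j,w_k]^2$ is the summand in \eqref{eq:space}.

Now $\ell(\Cc)=3$ if and only if $\ell(D\Cc)=2$, and we apply (ii) to $D\Cc$. The unit squares with $|\sigma_k-\sigma_j|\le2$ cover the region with $r=1$ and lie in the region with $r=3$. This proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:nogo}}

We have $\Cb_\varepsilon=M\Cb_0/|M\Cb_0|$ with $M=\Ib+\varepsilon\eb_3\eb_1^\top$. The singular values of $M$ lie in $[1-\varepsilon,1+\varepsilon]$, so the eigenvalue bound follows from the min--max principle. Since $|\phi_\varepsilon|\asymp1$, we may replace $\Cb_\varepsilon$ by $\phi_\varepsilon$ in the rest of the proof. Put $\theta=\ln t$, and let subscripts on $\xi$ denote coordinates.

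For $\phi_0$, define
\begin{equation}\label{eq:bad}
\xi_1=-\sin\theta,\quad\xi_2=\cos\theta,\quad\xi_j=\int_t^\infty\frac{\eb_j^\top\phi_0(t')}{t'}dt'
\end{equation}
for $j\ge3$. Then $\dot\xi=-\phi_0/t$. We have $\xi_3=O(t^{-1/2})$, and integration by parts gives $\xi_j=O(1/t)$ for $j\ge4$. Hence $\phi_0^\top\xi=O(1/t)$. This path has finite energy and $|\xi|\to1$, so $\Res(\phi_0\phi_0^\top)\ne0$.

Now let $\varepsilon>0$, and let $\dot\xi=\phi_\varepsilon u$ be a path of finite energy with $|\xi|\to\varrho$. We show that $\varrho=0$. Put
\[
p=(\xi_1+\varepsilon\xi_3)\cos\theta+\xi_2\sin\theta .
\]
On $J=[T,T+2\pi]$, the path moves by $O(E_J(\xi)^{1/2})$, while $\theta$ and $t^{-1/2}$ change by $O(1/T)$. So $\phi_\varepsilon^\top\xi$ equals
\[
p(T)+T^{-1/2}\xi_3(T)\sin t+\textstyle\sum_{j\ge4}\xi_j(T)\sin(j-2)t
\]
up to an error $O(E_J(\xi)^{1/2}+1/T)$. The functions $1,\sin t,\sin2t,\dots$ are orthogonal on $J$. Hence, at time $T$,
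\[
p^2+\xi_3^2/T+\textstyle\sum_{j\ge4}\xi_j^2=O\big(E_J(\xi)+T^{-2}\big).
\]
The right side tends to zero and is integrable in $T$. Therefore $p\to0$, $\xi_j\to0$ for $j\ge4$, and $\int\xi_3^2\,d\theta<\infty$.

Write $\approx$ for equality up to $o(1)+O(|\xi_3|)$ as $t\to\infty$. We have $\xi_1\cos\theta\approx-\xi_2\sin\theta$ and $\xi_1^2+\xi_2^2\approx\varrho^2$, which imply $\xi_1^2\approx\varrho^2\sin^2\theta$. Thus $z=\xi_3-\varepsilon\xi_1$ satisfies
\begin{equation}\label{eq:z}
z^2\approx\varepsilon^2\varrho^2\sin^2\theta .
\end{equation}
On the other hand, $\dot z=u\,t^{-1/2}\sin t$. By the Cauchy--Schwarz inequality, $z$ varies by at most $\sqrt{2\pi}\,\|u\|_{L^2(e^\Theta,\infty)}$ for $\theta\in[\Theta,\Theta+2\pi]$. Multiply \eqref{eq:z} by $\cos2\theta$, integrate over this period, and let $\Theta\to\infty$. The left side and the error terms tend to zero, leaving $0=-\pi\varepsilon^2\varrho^2/2$. Hence $\varrho=0$. \qed

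\subsection{Proof of Theorem~\ref{thm:cons}}

Put $\bar\Lb=S^\top\Lb S$ and $z=(S^\top\otimes\Ib_m)\xb$. Since $\Lb\mathbf 1_n=0$, we have $\dot z=-(\bar\Lb\otimes\Cc)z$. Under Assumption~\ref{as:graph}, this is \eqref{eq:gen} with $B=\Ib_{n-1}\otimes\Cb$ and $K=\bar\Lb$. A path of $\Ib_{n-1}\otimes\Cc$ consists of $n-1$ paths of $\Cc$, and their energies add. Hence
\[
\Res(\Ib_{n-1}\otimes\Cc)\cong\Res(\Cc)^{n-1},\qquad\mu_J(\Ib_{n-1}\otimes\Cc)=\mu_J(\Cc).
\]
The first identity gives the criterion, and the average of the states is conserved. The second gives the estimates, because the proofs of Theorem~\ref{thm:main}(ii) and (iii) use the flow only through Lemma~\ref{lem:shadow}(a) and the continuity and monotonicity of the norm.

For a fixed digraph with a spanning tree, the eigenvalues of $\bar\Lb$ have positive real parts. Choose $P\succ0$ with $P\bar\Lb+\bar\Lb^\top P\succ0$. The variable $(P^{1/2}\otimes\Ib_m)z$ then satisfies \eqref{eq:gen} with the same $B$ and with $K=P^{1/2}\bar\Lb P^{-1/2}$, so the same criterion applies. A weighted average of the states is conserved, so vanishing disagreement implies a common limit. \qed

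\subsection{Proof of Theorem~\ref{thm:solver}}

(i) The error $\xb-\mathbf 1_n\otimes\mathbf v^\ast$ satisfies \eqref{eq:gen} with
\[
B=[S\otimes\Cb,\ \mathrm{blkdiag}(\Hb_i)],\qquad K=\mathrm{blkdiag}(\bar\Lb,s\Ib_n).
\]
Here $BB^\top=\mathcal A$, and Theorem~\ref{thm:main}(i) applies.

(ii) Let $G_k$ be the Gramians of $\Cc$ on consecutive intervals of length one, and put $\epsilon_k=\lmin(G_k+G_{k+1})\le1$. By Theorem~\ref{thm:closed}, condition \eqref{eq:plane} is equivalent to $\sum\epsilon_k=\infty$. The Gramian of $\mathcal A$ on two consecutive intervals is
\[
F_k=\Pi\otimes(G_k+G_{k+1})+2\mathsf H\succeq\epsilon_k(\Pi\otimes\Ib_2+\mathsf H).
\]
The matrix $\Pi\otimes\Ib_2+\mathsf H$ is positive definite by Assumption~\ref{as:sol}. So \eqref{eq:plane} is sufficient, by Theorem~\ref{thm:closed}(i).

For necessity, rescale the $\Hb_i$ to unit length, which does not change the paths of finite energy. Group the nodes into classes with parallel rows. Let $\mathcal V$ be the space of states that are constant on each class. It is invariant under $\mathcal A(t)$.

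For each unit vector $v$, the kernel of $\Pi\otimes vv^\top+\mathsf H$ in $\mathcal V$ is one-dimensional. Indeed, a vector in this kernel takes a value $\alpha_p\nu_p$ on class $p$, where $\nu_p$ is a unit normal to the rows of that class. The remaining constraint is that $\alpha_pv^\top\nu_p$ does not depend on $p$, and at most one of the numbers $v^\top\nu_p$ vanishes. By compactness, the second smallest eigenvalue on $\mathcal V$ is bounded away from zero uniformly in $v$. Since $G_k\succeq\frac12vv^\top$ for its top eigenvector $v$, the same holds for $\Pi\otimes G_k+\mathsf H$.

Finally, test $F_k$ on the kernel vector associated with the top eigenvector of $G_k+G_{k+1}$. This gives $\lmin(F_k|_{\mathcal V})\le\epsilon_k$. If $\sum\epsilon_k<\infty$, Theorem~\ref{thm:closed}(i) on $\mathcal V$ yields a solution of $\dot x=-\mathcal Ax$ that does not tend to zero.

(iii) Let $z$ be the path \eqref{eq:bad} with its third coordinate set to zero. Then $|z|\to1$, $\eb_3^\top z=0$, $\phi_\varepsilon^\top z=O(1/t)$, and
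\[
\dot z=-\phi_\varepsilon/t+(\eb_3^\top\phi_\varepsilon/t)\,\eb_3 .
\]
Give node 1 the state $z$, node 2 the state $-z$, and all other nodes the state zero. This is a path of $\mathcal A$ with finite energy that does not tend to zero. The consensus flow converges by Theorems~\ref{thm:nogo} and \ref{thm:cons}. \qed

\subsection{Proof of Theorem~\ref{thm:dt}}

For $s>0$, let $x_k$ be the error and put $W_k=h\Lb\otimes\Cc[k]+s\mathsf H$. For $s=0$, let $x_k$ be the disagreement and put $W_k=h\bar\Lb\otimes\Cc[k]$. In both cases,
\[
x_{k+1}=(\Ib-W_k)x_k+\nu_k,\qquad0\preceq W_k\preceq\omega\Ib,
\]
where $\omega=h\|\Lb\|+s\|\mathsf H\|$. Let $\Ex_k$ denote expectation given the past. Since $\Cc[k]^2=\Cc[k]$, the choice of $\varsigma$ gives
\[
\Ex_k\nu_k=0,\qquad\Ex_k|\nu_k|^2\le h\varsigma\,x_k^\top W_kx_k .
\]
Consequently,
\begin{equation}\label{eq:super}
\Ex_k|x_{k+1}|^2\le|x_k|^2-(2-\omega-h\varsigma)\,x_k^\top W_kx_k .
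\end{equation}
The step signal $W$ with values $W_k$ is comparable to $\mathcal A$ if $s>0$, and to $\Ib_{n-1}\otimes\Cc$ if $s=0$. It therefore suffices to show that mean square convergence is equivalent to $\Res(W)=0$.

Suppose that $\Res(W)=0$. A solution of the mean recursion $\bar x_{k+1}=(\Ib-W_k)\bar x_k$ is a chain with $u_k=-W_k^{1/2}\bar x_k$. It has finite energy, because $|\bar x_k|^2-|\bar x_{k+1}|^2\ge(2-\omega)\bar x_k^\top W_k\bar x_k$. So the transition matrices $\Psi(k,j)$ of this recursion tend to zero as $k\to\infty$, for every $j$. They are contractions, and the $\nu_i$ are martingale differences. Hence
\[
\Ex|x_k|^2\le\|\Psi(k,j)\|^2\,\Ex|x_j|^2+\textstyle\sum_{i\ge j}\Ex|\nu_i|^2 .
\]
The series converges by \eqref{eq:super}. Letting $k\to\infty$ and then $j\to\infty$ gives $\Ex|x_k|^2\to0$. Since $|x_k|^2$ is a nonnegative supermartingale, it also tends to zero almost surely.

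Suppose instead that some chain $(\xi_k)$ has finite energy and $|\xi_k|\to1$. Start at time $j$ from $x_j=\xi_j$, so that $\bar x_k=\Ex x_k$ follows the mean recursion. Put
\[
e_k=\bar x_k-\xi_k,\quad f_k=W_k^{1/2}\xi_k+u_k,\quad g_k=W_k^{1/2}e_k+f_k .
\]
Then $e_{k+1}=e_k-W_k^{1/2}g_k$, and so
\[
|e_{k+1}|^2-|e_k|^2\le-(2-\omega)|g_k|^2+2f_k^\top g_k\le\frac{|f_k|^2}{2-\omega}.
\]
Since $\sum|f_k|^2<\infty$, a large $j$ gives $|e_k|\le1/2$ for all $k\ge j$. Then $\Ex x_k$ does not tend to zero, and mean square convergence fails. \qed

\end{document}
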